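# The Cost of an Epidemic over an Arbitrary Network: A Uniform Mean-Field Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how accurately the mean-field equations describe the continuous-time stochastic SIS (Susceptible–Infected–Susceptible) epidemic on an arbitrary undirected network. Suppose that recovery has rate 1, that no contact transmits at a rate above $\beta\le1$, and that nodes are initially infected independently with a fixed probability $\alpha>0$. We show that the error in the infection probabilities, averaged over the nodes, is $O\big(\sqrt{\beta\log((2+t)/\beta)}\big)$ at every time $t$. The constant depends only on $\alpha$, and not on the size, degrees or spectral radius of the network. For small $\beta$ and $t\ge\beta^{-3}$ this bound, capped at 1, has the optimal order. As consequences, for small $\beta$ we approximate the total cost of the epidemic on stable networks, show that an optimal mean-field immunization is nearly optimal for the true epidemic, and characterize the networks that sustain a macroscopic infection.

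## 1. Introduction

The cost of an epidemic is the total time that individuals spend infected, so it depends on the whole course of the disease. Bose, Bodine-Baron, Hassibi and Wierman [1] studied this cost for the SIS model, together with the problem of balancing it against the cost of immunization. They made two approximations. They first treated the states of neighboring nodes as independent, and then linearized the resulting equations. They expected the first step to be reasonable for light-tailed degree distributions, but not for heavy-tailed ones.

This first step is the *mean-field* approximation of Lajmanovich and Yorke [2], known for networks as the N-intertwined approximation [3]. It underlies much of the work on the control of epidemics, e.g., [4]. It is known to overestimate infection probabilities [5], and the question is by how much [6]. Error bounds for general interaction matrices appear in [7, 8], and limits for graphon models in [9]. To our knowledge, the existing bounds for general networks require bounded total infection rates or a bounded spectral radius, and outside the stable regime they deteriorate exponentially in time. Long-time results are available for particular networks, such as spread-out lattices [10].

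There are good reasons to doubt that these restrictions can be removed. Hubs make the total rates unbounded, and they sustain the infection through strongly correlated local reinfections [11]. They also localize the leading eigenvector, so that the spectral threshold need not mark the onset of a macroscopic epidemic [12].

Our main contribution is to remove the restrictions nonetheless. For the continuous-time epidemic on an undirected network, started from a fixed fraction of randomly infected nodes, the node-averaged error is controlled by the per-contact infection rate $\beta$ alone (Theorem 1). It vanishes as $\beta\to0$, uniformly over all networks and up to times $e^{o(1/\beta)}$. This horizon and the long-time error rate are optimal (Theorem 3). In the same setting we obtain:

1. the total cost on a stable network, up to an explicit error (Theorem 2);
2. the near-optimality of mean-field immunization, with no stability assumption (Theorem 4);
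3. a necessary and sufficient condition for macroscopic prevalence (Theorem 5).

The key step is a *lower* bound on the stochastic process. We show that all of its correlations can be paid for by subtracting a small constant, of order $\beta$ times a logarithm, from the infection pressure at every node. The proof uses the classical self-duality of the contact process [13] and the product functions familiar from branching processes. The subtraction can change the solution completely at a hub, but symmetry forces its average effect to be small. For equilibria, we show this by a convexity argument in the spirit of Brezis and Oswald [14]. For the transient, we construct test functions from a killed random walk.

The paper is organized as follows. Sections 2 and 3 describe the network and the infection. Section 4 contains the main results, and Section 5 shows that their assumptions are needed. Section 6 treats immunization and thresholds, and Section 7 concludes. Two lemmas are proved in the appendices.

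## 2. Network Model

A *network* is a set $V$ of $n$ nodes with a symmetric matrix $B$ such that
$$B_{vv}=0,\qquad 0\le B_{uv}\le\beta\le1 .$$
The entry $B_{uv}$ is the rate at which $v$, when infected, infects $u$. We write $R=\lambda_{\max}(B)$ and call the network *stable* if $R<1$. Nothing is assumed about $n$, $R$ or the row sums of $B$.

**Example 1.** Take $B=\beta A$, where $A$ is the adjacency matrix of any graph. This covers every realization of the Erdős–Rényi, exponential and Pareto random graphs of [1], including those with infinite degree variance.

Products, quotients and inequalities of vectors are taken coordinatewise, and scalars are identified with constant vectors. We write $\langle f\rangle=\frac1n\sum_vf_v$ and $\|f\|_r=\langle|f|^r\rangle^{1/r}$.

We will often use the Schur test. If $\varphi\ge0$ and $f$ vanishes wherever $\varphi$ does, then
$$f^TBf\le\sum_{v:\,\varphi_v>0}f_v^2\,\frac{(B\varphi)_v}{\varphi_v}.\tag{1}$$
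This follows from the symmetry of $B$ and the inequality $2f_uf_v\le f_u^2\varphi_v/\varphi_u+f_v^2\varphi_u/\varphi_v$.

## 3. Infection Model

We use the continuous-time counterpart of the discrete-time model in [1]. The unit of time is chosen so that the recovery rate is 1. Let $\xi_t$ be the set of infected nodes. At time 0 each node is infected independently with probability $\alpha\in(0,1]$. Afterwards:

1. An infected node recovers at rate 1.
2. A susceptible node $u$ becomes infected at rate $\sum_{v\in\xi_t}B_{uv}$.

Let $p_v(t)=\Pr[v\in\xi_t]$. The mean-field approximation to $p$ is the solution of
$$x'=-x+(1-x)Bx,\qquad x(0)=\alpha.\tag{2}$$
Dropping the factor $1-x$ gives the linear model of [1].

Each coordinate of the right side of (2) is nondecreasing in the other coordinates. The standard comparison principle therefore applies [15]: a subsolution that starts below a solution stays below it. The same holds for the other differential equations in this paper.

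Let $x^1$ be the solution of (2) started from 1. By comparison, $x\le x^1$ and $x^1$ is nonincreasing in time. Its limit $g\in[0,1)^V$ is the *endemic equilibrium*, and it satisfies $Bg=g/(1-g)$. On each connected component, $g$ is either zero or everywhere positive.

For $t>0$ we have $0<x^1<1$ and $Bx^1\le x^1/(1-x^1)$. Applying (1) with $\varphi=x^1(t)$ and letting $t\to\infty$ gives
$$f^TBf\le\sum_v\frac{f_v^2}{1-g_v}\qquad\text{for all }f\in\mathbb R^V,\tag{3}$$
with equality for $f=g$.

## 4. Epidemic cost

Let $c_d>0$ be the cost of one node being infected for one unit of time. Following [1], the expected disease cost per node and its mean-field counterpart are
$$C_D=c_d\int_0^\infty\langle p(t)\rangle\,dt,\qquad C_D^{\rm mf}=c_d\int_0^\infty\langle x(t)\rangle\,dt .$$
In Section 4.1 we compare the integrands on an arbitrary network. In Section 4.2 we compare the integrals on a stable network.

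### 4.1. Cost of disease over an arbitrary network

Define $L_t=\log\big((2+t)/\beta\big)$. We can now state the main result.

**Theorem 1.** *For each $\alpha\in(0,1]$ there is a constant $C(\alpha)$ such that, for every network and every $t>0$, we have $p(t)\le x(t)$ and*
$$\langle x(t)-p(t)\rangle\le C(\alpha)\min\Big\{\beta(1+t)L_t,\ \sqrt{\beta L_t}\Big\}.\tag{4}$$
*The mean square error $\mathbb E\big(|\xi_t|/n-\langle x(t)\rangle\big)^2$ is at most $1/n$ plus the right side of (4). Moreover,*
$$\langle|p(t)-g|\rangle\le\frac1\alpha\Big(\frac2t+8\sqrt{\beta L_t}\Big).\tag{5}$$

Before the proof, we comment on the statement. By (4), the mean-field equations give the average cost per unit time over any horizon $T$ with error at most $c_dC(\alpha)\sqrt{\beta L_T}$. By (5), the equilibrium $g$ describes the metastable state on every network, at all times with $t\gg1$ and $\beta L_t\ll1$. Our constant $C(\alpha)$ grows very quickly as $\alpha\to0$, and we have not tried to optimize it.

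The proof rests on a weakened form of (2). For $h>0$, consider
$$y'=-y+(1-y)(By-h)_+ .\tag{6}$$
Call a locally Lipschitz function $y:[0,\infty)\to[0,1]^V$ an *$h$-subsolution* if $y(0)\le\alpha$ and (6) holds with "$\le$" at almost every time. By comparison, any such $y$ satisfies $y\le x$.

The first lemma places the stochastic process between (6) and (2). For $J\subseteq V$, let $q_t(J)=\Pr[\xi_t\cap J=\emptyset]$.

**Lemma 1.** *Let $K\ge1$ and $h=2\beta K/\alpha$. For every $h$-subsolution $y$, every $J\subseteq V$ and every $t\ge0$,*
$$\prod_{u\in J}(1-x_u(t))\ \le\ q_t(J)\ \le\ \prod_{u\in J}(1-y_u(t))+(1+2Kt)e^{-K}.$$

The second lemma is deterministic. It provides subsolutions that are close to $x$ on average.

**Lemma 2.** *Let $h>0$.*

*(a) We have $\langle x^1(t)-g\rangle\le1/(1+t)$. Also $\langle x(t)\rangle\le\ell(t)$, where $\ell'=-\ell+R\ell(1-\ell)$ and $\ell(0)=\alpha$.*

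*(b) There is $w\in[0,1)^V$ with $\|g-w\|_3\le\sqrt{6h/\alpha}$ such that the time-independent function $\alpha w$ is an $h$-subsolution. There is also an $h$-subsolution $y$ with $\langle(w-y(t))_+\rangle\le1/(\alpha t)$ for all $t>0$.*

*(c) Let $z'=-z+(1-x)(Bz+1)$ and $z(0)=0$. Then $(x-hz)_+$ is an $h$-subsolution, and $\langle z(t)\rangle\le C_0(\alpha)\,t$ with $C_0(\alpha)=\alpha^{-1}\exp(32\alpha^{-6})$. For $\alpha=1$ one may take $C_0=1$.*

Part (a) is close to the decay conjecture of Persoons et al. [16], which was proved at and below the threshold in [17]. We include a short proof and claim no priority for this part. The proofs of both lemmas are deferred to the appendices.

**Proof of Theorem 1.** Fix $t>0$, and apply Lemma 1 with
$$K=3L_t,\qquad h=h_t:=6\beta L_t/\alpha .$$
Since $L_t\le(2+t)/\beta$, we have $(1+2Kt)e^{-K}\le\beta^3/8+6\beta^2t/(2+t)^2\le\beta^2$. Taking $J$ to be a single node gives
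$$y(t)-\beta^2\le p(t)\le x(t)\qquad\text{for every }h_t\text{-subsolution }y.\tag{7}$$

The subsolution of Lemma 2(c) satisfies $\langle x(t)-y(t)\rangle\le 6C_0(\alpha)\beta tL_t/\alpha$. The second subsolution of Lemma 2(b) satisfies
$$\langle x(t)-y(t)\rangle\le\langle x^1(t)-g\rangle+\|g-w\|_3+\langle(w-y(t))_+\rangle\le\frac1\alpha\Big(\frac2t+6\sqrt{\beta L_t}\Big).\tag{8}$$
Use the former if $t\le(\beta L_t)^{-1/2}$ and the latter otherwise. In both cases, $\langle x(t)-y(t)\rangle$ is at most $\min\{\beta tL_t,\sqrt{\beta L_t}\}$ times a constant depending on $\alpha$. With (7) and $L_t\ge\log2$, this proves (4).

For the mean square error, let $H=1-|\xi_t|/n$, and keep the same $y$. Lemma 1 for single nodes and for pairs gives
$$\mathbb EH\ge1-\langle x\rangle,\qquad \mathbb EH^2\le(1-\langle y\rangle)^2+\beta^2+1/n .$$
Hence
$$\mathbb E\big(H-(1-\langle x\rangle)\big)^2\le\mathbb EH^2-(1-\langle x\rangle)^2\le2\langle x-y\rangle+\beta^2+1/n .$$
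This has the stated form after enlarging $C(\alpha)$.

Finally, with $y$ as in (8), relation (7) gives
$$|p-g|\le(x^1-g)+|g-w|+(w-y)_++\beta^2 .$$
Averaging and using $\beta^2\le2\sqrt{\beta L_t}$ proves (5). $\square$

### 4.2. Bounds for a stable network

In our units, Theorem 2 of [1] bounds the linearized cost of a stable network by $\alpha c_d/(1-R)$. For the true cost, the pole is replaced by a logarithm.

**Theorem 2.** *For every network with $0<R<1$,*
$$C_D\le C_D^{\rm mf}\le\frac{c_d}{R}\log\Big(1+\frac{\alpha R}{1-R}\Big),$$
*with equality on the right if all row sums of $B$ are equal. Moreover,*
$$C_D^{\rm mf}-C_D\le\frac{16\,c_d\,\beta}{\alpha(1-R)^2}\log^2\frac{2}{\beta(1-R)} .$$

**Proof.** The first claim follows from $p\le x$, Lemma 2(a), and the identity
$$\int_0^\infty\ell(t)\,dt=\int_0^\alpha\frac{ds}{1-R+Rs}.$$
If all row sums are equal, then $x_v=\ell$ for every $v$.

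For the second claim, put $\gamma=1-R$, $\Lambda=\log(2/(\beta\gamma))$ and $T=\gamma^{-1}\log(1/\beta)\le\Lambda/\gamma$. Since $z\ge0$ and $z'\le-z+Bz+1$, we have $\|z(t)\|_2\le1/\gamma$. For $t\le T$ we also have $L_t\le2\Lambda$. Thus (7) and Lemma 2(c) give
$$\langle x(t)-p(t)\rangle\le\frac{12\beta\Lambda}{\alpha\gamma}+\beta^2\qquad(t\le T).$$
For $t>T$ we use $\langle x(t)\rangle\le\ell(t)\le e^{-\gamma t}$. Integrating,
$$\frac{C_D^{\rm mf}-C_D}{c_d}\le\frac{12\beta\Lambda^2}{\alpha\gamma^2}+\frac{\beta^2\Lambda}{\gamma}+\frac\beta\gamma .$$
The claim follows because $\Lambda\ge\log2$. $\square$

### Example: The Erdős–Rényi network

Let $B=\beta A$, where $A$ is an Erdős–Rényi graph with mean degree $\bar d\gg\log n$, and suppose $\beta\bar d\to R_0\in(0,1)$. With high probability all row sums of $B$ are $R_0+o(1)$. By comparison, each $x_v$ then lies between two logistic curves with parameters $R_0+o(1)$. Theorem 2 gives
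$$C_D\to\frac{c_d}{R_0}\log\Big(1+\frac{\alpha R_0}{1-R_0}\Big)\quad\text{in probability.}$$
For $\alpha=0.2$ and $R_0=0.9$ the limit is about $1.14\,c_d$, while the linear formula gives $2c_d$. Thus the error from linearization persists as $\beta\to0$, whereas the error from assuming independence disappears.

## 5. Evaluation of assumptions

We first show that the long-time error in Theorem 1 cannot be improved.

**Theorem 3.** *Let $\beta\le(\alpha/36)^2$ and $t\ge\beta^{-3}$. There are arbitrarily large networks with $B=\beta A$ for which*
$$\langle x(t)-p(t)\rangle\ge\frac{\alpha}{15}\min\big\{1,\sqrt{\beta L_t}\big\}.$$

**Proof.** Let $s=\min\{1,\sqrt{\beta\log(t)/3}\}$, so that $s\ge\sqrt\beta\ge2\beta$. Take disjoint copies of the complete graph on $N$ nodes, where $R=\beta(N-1)\in[1+s/2,1+s]$. The mean-field solution is logistic, and so
$$x(t)\ge\min\{\alpha,1-1/R\}\ge\alpha s/3 .$$

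The number of infected nodes in one copy is a birth–death chain. In state $i$ it has birth rate $\beta i(N-i)$ and death rate $i$. Its mean extinction time is therefore at most
$$\sum_{k=1}^N\sum_{j=k}^N\frac1j\prod_{i=k}^{j-1}\beta(N-i).$$
In each product, at most $s/\beta+1$ factors exceed 1, and no factor exceeds $1+s$. So each product is at most $2e^{s^2/\beta}\le2t^{1/3}$. Since $N\le3/\beta\le3t^{1/3}$, the mean extinction time is at most $6t^{2/3}$.

By Markov's inequality, $p(t)\le6t^{-1/3}\le6\beta\le\alpha s/6$. The error is thus at least $\alpha s/6$, and the claim follows from $L_t\le2\log t$. $\square$

In particular, the worst-case error tends to zero with $\beta$ exactly when $\beta\log(2+t)\to0$.

*Symmetry is needed.* Take one clique from this proof, with $t=\beta^{-3}$. Add two sets $M$ and $M'$ of $\lceil\beta^{-2}\rceil$ nodes each. Let every clique node infect every node of $M$, and every node of $M$ infect every node of $M'$, at rate $\beta$ and in this direction only. Comparison gives $x\ge\alpha s/4$ on $M$, and then $x\ge\alpha/2$ on $M'$. Hence $\langle x(t)\rangle\ge\alpha/6$. The true mean extinction time exceeds that of the clique by at most $2(1+\log|M|)$, so $\langle p(t)\rangle=O(\beta)$.

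*The constant must depend on $\alpha$.* Fix a complete graph with $R\ge2$ and let $\alpha=n^{-2}$, where $n$ is of order $1/\beta$. With probability at least $1-1/n$ nobody is ever infected. Yet $x$ reaches $1/4$ in time $O(\log n)$.

## 6. Extensions

### 6.1. Optimal immunization

As in [1], suppose that a set $I$ of nodes is immunized at time 0, at a cost $c_v>0$ per node, and removed from the network. The social cost is
$$S(I)=c_v\frac{|I|}{n}+\frac{c_d}{n}\sum_{v\notin I}\int_0^\infty p^I_v(t)\,dt ,$$
where $p^I$ refers to the epidemic on $V\setminus I$. Define $S^{\rm mf}(I)$ in the same way from (2).

For a given $I$ these two costs can be very different, since $S(I)$ is always finite while $S^{\rm mf}(I)$ may be infinite. Their minima, however, are close.

**Theorem 4.** *On any network, let $I^{\rm mf}$ minimize $S^{\rm mf}$. Then*
$$\min_IS(I)\le S(I^{\rm mf})\le S^{\rm mf}(I^{\rm mf})\le\min_IS(I)+C\beta^{1/3}\log^2(2/\beta),$$
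*where $C$ depends only on $\alpha$, $c_v$ and $c_d$.*

**Proof.** Since $p\le x$, only the last inequality needs proof. Both minima lie in $[0,c_v]$, so we may assume that $\eta:=\beta^{1/3}\le1/10$. Implied constants below depend only on $\alpha,c_v,c_d$.

Let $I$ minimize $S$, and put $W=V\setminus I$. We will remove $O(\eta n)$ further nodes so that the spectral radius falls to at most $1-\eta$. If no nodes remain at some stage, there is nothing more to remove.

*Step 1: reaching the threshold.* Work on the network $W$. Since $S(I)\le c_v$, there is a time $t\le1/\beta$ with $\sum_Wp_v(t)\le n\beta c_v/c_d$. Take $w$ from Lemma 2(b) with $h=h_t$. By (7), $\alpha w\le p(t)+\beta^2$. Hence
$$\sum_Ww_v=O(\beta n),\qquad\sum_W|g_v-w_v|^3=O\big(\beta^{3/2}\log^{3/2}(2/\beta)\,n\big).$$
A node with $g_v>\eta$ has $w_v>\eta/2$ or $|g_v-w_v|>\eta/2$. By Markov's inequality there are $O(\eta n)$ such nodes, and we remove them. By (3), the remaining matrix $B_1$ has
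$$\lambda_{\max}(B_1)\le1/(1-\eta)\le1+2\eta .$$

*Step 2: crossing the threshold.* Let $k$ solve $B_1k=(1+3\eta)k-\eta$. The Neumann series gives $k>0$, and the spectral bound gives $\sum k_v^2\le n$. Remove the nodes with $k_v>\eta^{-1/2}$, of which there are at most $\eta n$. Then remove each remaining node independently with probability $5\eta$.

Let $\zeta_u=\sum B_{uv}k_v$, summed over the nodes $v$ that are kept. For each $u$ left after Step 1,
$$\mathbb E\zeta_u\le(1-5\eta)(B_1k)_u\le(1-2\eta)k_u-\frac\eta2,\qquad \operatorname{Var}\zeta_u\le5\eta\cdot\beta\eta^{-1/2}(B_1k)_u\le10\beta\sqrt\eta\,k_u .$$
By Chebyshev's inequality,
$$\Pr[\zeta_u>(1-\eta)k_u]\le\frac{10\beta\sqrt\eta\,k_u}{\eta^2(k_u+1/2)^2}\le5\beta\eta^{-3/2}\le5\eta .$$
Remove also every $u$ with $\zeta_u>(1-\eta)k_u$. For some outcome, Step 2 removes at most $11\eta n$ nodes in all. The final matrix $B_2$ satisfies $B_2k\le(1-\eta)k$, so $\lambda_{\max}(B_2)\le1-\eta$ by (1).

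*Step 3: comparing costs.* Let $I'\supseteq I$ be the set of all removed nodes. Removing nodes lowers all infection probabilities [13], so $S(I')\le S(I)+O(\eta)$. Theorem 2 gives
$$S^{\rm mf}(I')\le S(I')+O\big(\beta\eta^{-2}\log^2(2/\beta)\big).$$
(If $B_2=0$, the two costs are equal.) Since $\beta\eta^{-2}=\eta$, the result follows. $\square$

### 6.2. The threshold for a macroscopic epidemic

The condition $R>1$ does not imply that a positive fraction of the nodes stays infected [12]. Theorem 1 lets us find the condition that does. For $U\subseteq V$, define the *reach*
$$r(U)=\big\langle\min\{1,\ \mathbf 1_U+B\mathbf 1_U\}\big\rangle .$$
It is small when $U$ is small and exerts little infection pressure on most nodes. Let
$$\Theta(B)=\min_{U\subseteq V}\max\big\{r(U),\ \lambda_{\max}(B|_{V\setminus U})-1\big\}\in[0,1],$$
where the empty matrix has $\lambda_{\max}=0$. For example, a star has $\Theta\le\beta+1/n$, however large $R$ is.

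**Theorem 5.** *Every network satisfies $\Theta^2/4\le\langle g\rangle\le3\Theta^{1/3}$. Consequently, fix $\alpha$ and consider any sequence of networks and times with $\beta\to0$, $t\to\infty$ and $\beta\log t\to0$. Then $\langle p(t)\rangle\to0$ if and only if $\Theta(B)\to0$.*

**Proof.** By (5), it suffices to prove the two inequalities.

For the lower bound, put $\eta=\sqrt{\langle g\rangle}$. If $\eta=0$, then (3) and $U=\emptyset$ give $\Theta=0$. If $\eta\ge1/2$, then $\Theta\le1\le2\eta$. Otherwise take $U=\{v:g_v>\eta\}$. On $U$ we have $1\le g/\eta$, and outside $U$ we have $B\mathbf 1_U\le Bg/\eta\le2g/\eta$. Thus $r(U)\le2\eta$. By (3), $\lambda_{\max}(B|_{V\setminus U})\le1/(1-\eta)\le1+2\eta$. Hence $\Theta\le2\eta$.

For the upper bound, take an optimal $U$ and let $f=g\mathbf 1_{V\setminus U}$. The equation $g=(1-g)Bg$ gives, outside $U$,
$$f\le(1-f)Bf+\min\{1,B\mathbf 1_U\}.$$
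Multiplying by $f(1+f)$ and averaging yields
$$\langle f^2\rangle+\langle f^3\rangle\le\langle fBf\rangle+2r(U)\le(1+\Theta)\langle f^2\rangle+2\Theta .$$
So $\langle f^3\rangle\le3\Theta$, and $\langle g\rangle\le|U|/n+(3\Theta)^{1/3}\le3\Theta^{1/3}$. $\square$

## 7. Conclusion

We have shown that weak individual contacts are enough to justify the mean-field description of the continuous-time SIS epidemic. This holds on average over the nodes of any undirected network, for a fixed positive initial fraction, and over the longest possible range of times. Heavy tails and large spectral radii do not affect the bound. In the same setting, the optimal social cost and the threshold for macroscopic prevalence can be read from deterministic equations.

Our proofs use duality and monotonicity, and they do not cover the discrete-time chain of [1], which need not be monotone. We also leave open the best dependence on $\alpha$, the need for the logarithm at short times, and the best exponent in Theorem 4.

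## Appendix A. Proof of Lemma 1

The set $J$ becomes free of infection when its only infected node recovers. It ceases to be free when a node outside $J$ infects one of its members. This gives the duality equation $\partial_tq_t=\mathcal Lq_t$, with $q_0(J)=(1-\alpha)^{|J|}$ and
$$\mathcal LF(J)=\sum_{u\in J}\big[F(J\setminus u)-F(J)\big]+\sum_{u\in J,\ v\notin J}B_{uv}\big[F(J\cup v)-F(J)\big].$$

We use the following maximum principle. Let $F_t(J)$ be locally Lipschitz in $t$, and let $M(t)=\max_J(q_t-F_t)(J)$. At a maximizing $J$ we have $\mathcal L(q_t-F_t)(J)\le0$. Hence, for almost every $t$ and every maximizing $J$,
$$M'(t)\le(\mathcal LF_t-\partial_tF_t)(J).\tag{9}$$
The same argument applies to $F_t-q_t$, with the sign of the right side reversed.

For a product function $F^y_t(J)=\prod_{u\in J}(1-y_u(t))$, direct calculation gives
$$(\mathcal LF^y-\partial_tF^y)(J)=\sum_{u\in J}F^y(J\setminus u)\Big[y_u'+y_u-(1-y_u)\sum_{v\notin J}B_{uv}y_v\Big].\tag{10}$$
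For $y=x$ every bracket is nonnegative, and $F^x_0=q_0$. This proves the lower bound $F^x\le q$.

For the upper bound, the only property of $B$ that we need is
$$\sum_{v\notin J}B_{uv}y_v\ge\Big((By)_u-\beta\sum_{v\in J}y_v\Big)_+ .\tag{11}$$
This controls (10) when $\sum_Jy_v$ is not too large. We first deal with the other sets.

*Step 1: sets of large weight are rarely free of infection.* Let $Y$ solve (6) with $Y(0)=1$, and put $a=\alpha Y/2$. By comparison, $Y$ is nonincreasing in time. Since $\alpha h/2=\beta K$ and $a\le\min\{Y,1/2\}$, the quantities $\rho_u=(a_u'+a_u)/(1-a_u)$ satisfy
$$0\le\rho_u\le\big((Ba)_u-\beta K\big)_+,\qquad\rho_u\le2a_u .\tag{12}$$
Let $F=F^a$ and $G=\max\{F,e^{-K}\}$. Both are nondecreasing in $t$. We claim that, for almost every $t$ and all $J$,
$$(\mathcal LG-\partial_tG)(J)\le2Ke^{-K}.\tag{13}$$

Suppose first that $F(J)\le e^{-K}$. Only the recovery terms can be positive, and
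$$G(J\setminus u)-G(J)\le F(J\setminus u)-F(J)\le2a_uF(J).$$
Their sum is at most $2F(J)\log(1/F(J))$, which is at most $2Ke^{-K}$ because $K\ge1$.

Suppose next that $F(J)>e^{-K}$, so that $\sum_Ja_u<K$. The recovery terms and the time derivative together contribute $F(J)\sum_J\rho_u$. For $v\notin J$,
$$G(J\cup v)-G(J)=-\min\{a_vF(J),\ F(J)-e^{-K}\}\le-a_v\big(F(J)-e^{-K}\big).$$
By (11) and (12), the infection terms therefore contribute at most $-(F(J)-e^{-K})\sum_J\rho_u$. The total is at most $e^{-K}\sum_J\rho_u\le2Ke^{-K}$. This proves (13).

Since $q_0\le G_0$, relations (9) and (13) give $q_t\le G_t+2Kte^{-K}$. If $\sum_JY_u(t)>h/\beta$, then $\sum_Ja_u(t)>K$ and so $G_t(J)=e^{-K}$. Writing $\varepsilon(t)=(1+2Kt)e^{-K}$, we conclude that
$$\sum_{u\in J}Y_u(t)>h/\beta\quad\Longrightarrow\quad q_t(J)\le\varepsilon(t).\tag{14}$$

*Step 2: general subsolutions.* Let $y$ be an $h$-subsolution, so that $y\le Y$. Let $M(t)=\max_J(q_t-F^y_t)(J)$. Then $M(0)\le0$.

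Suppose that $M(t)>\varepsilon(t)$. By (14), every maximizing $J$ has $\sum_Jy_u(t)\le h/\beta$. By (11), every bracket in (10) is then nonpositive. Thus (9) gives $M'(t)\le0$ at almost every time at which $M(t)>\varepsilon(t)$. Since $\varepsilon$ is increasing, $M\le\varepsilon$ at all times. $\square$

## Appendix B. Proof of Lemma 2

Throughout, let $\Phi(s)=-s-\log(1-s)$ for $s\in[0,1)$. This function is increasing and convex, with $\Phi'(s)=s/(1-s)$.

### Proof of Lemma 2 (a)

For $\lambda\ge0$, let $\Psi_\lambda(s)=s^2/(1-s)-\lambda s^2$. The ratio
$$\frac{\Psi_\lambda'(s)}{\Phi'(s)}=\frac{2-s}{1-s}-2\lambda(1-s)$$
is increasing, so $\Psi_\lambda\circ\Phi^{-1}$ is convex. Suppose that $\mu$ is a probability vector and that $f(t)\in(0,1)^V$ satisfies, for $t>0$,
$$\frac{d}{dt}\sum_v\mu_v\Phi(f_v)\le-\sum_v\mu_v\Psi_\lambda(f_v).\tag{15}$$
Put $\theta=\Phi^{-1}\big(\sum_v\mu_v\Phi(f_v)\big)$. Two applications of Jensen's inequality give
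$$\sum_v\mu_vf_v\le\theta,\qquad\theta'\le-\frac{\Psi_\lambda(\theta)}{\Phi'(\theta)}=-\theta+\lambda\theta(1-\theta).$$

By (2), relation (15) holds with $f=x$, uniform $\mu$ and $\lambda=R$. Since $\theta(0+)=\alpha$, this gives $\langle x\rangle\le\ell$.

Next write $x^1=g+(1-g)f$. Then
$$(1-g)f'=-f+(1-g)(1-f)B\big((1-g)f\big).$$
Multiplying by $f/(1-f)$, summing, and using (3), we get
$$\frac d{dt}\sum_v(1-g_v)\Phi(f_v)\le-\sum_v\frac{f_v^2}{1-f_v}+\sum_v(1-g_v)f_v^2\le-\sum_v(1-g_v)\Psi_1(f_v).$$
This is (15) with $\mu$ proportional to $1-g$ and $\lambda=1$. Hence $\theta'\le-\theta^2$, and $\langle x^1-g\rangle\le\theta\le1/(1+t)$. $\square$

### Proof of Lemma 2 (b)

Put $h_1=h/\alpha$, and let $w$ maximize
$$\mathcal E(w)=\tfrac12w^TBw-\sum_v\Phi(w_v)-h_1\sum_vw_v$$
over $[0,1)^V$. A maximizer exists because $\Phi(s)\to\infty$ as $s\to1$. The first-order conditions are
$$\frac{w}{1-w}=(Bw-h_1)_+ .\tag{16}$$

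We first compare $w$ with $g$. From $\mathcal E(w)\ge\mathcal E(g)$ and (3), which is an equality at $g$, we obtain
$$h_1\sum_v(g_v-w_v)\ \ge\ \sum_v\int_{g_v}^{w_v}\Big(\frac s{1-s}-\frac s{1-g_v}\Big)ds\ \ge\ \sum_v\int_{g_v}^{w_v}s(s-g_v)\,ds .$$
The second inequality holds for either order of $g_v$ and $w_v$. The last integral equals $(w_v-g_v)^2(2w_v+g_v)/6$, which is at least $|w_v-g_v|^3/6$. Therefore $\|g-w\|_3^3\le6h_1\|g-w\|_3$, which is the stated bound.

By (16), $(B(\alpha w)-h)_+=\alpha w/(1-w)\ge\alpha w/(1-\alpha w)$. So $\alpha w$ is an $h$-subsolution.

Now let $y$ solve (6) with $y(0)=\alpha w$. Then $y\ge\alpha w$ at all times. Put $f=(w-y)_+$, so that $f\le(1-\alpha)w$. At a node with $f>0$ we have $w>0$ and $By-h\ge\alpha w/(1-w)$. Using (6) and (16) at such a node,
$$\begin{aligned}f'&=-f-f\,(By-h)+(1-w)\big(B(w-y)-(1-\alpha)h_1\big)\\&\le-f-\frac{\alpha wf}{1-w}+(1-w)\big(Bf-(1-\alpha)h_1\big).\end{aligned}$$
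On the other hand, (1) with $\varphi=w$ and (16) give
$$\langle fBf\rangle\le\Big\langle\frac{f^2}{1-w}\Big\rangle+h_1\Big\langle\frac{f^2}{w}\mathbf 1_{w>0}\Big\rangle\le\Big\langle\frac{f^2}{1-w}\Big\rangle+(1-\alpha)h_1\langle f\rangle .$$
Let $D=\langle f^2/(1-w)\rangle$. Combining the last two displays, for almost every $t$,
$$\tfrac12D'\le-\alpha\Big\langle\frac{wf^2}{(1-w)^2}\Big\rangle\le-\alpha\Big\langle\Big(\frac{f^2}{1-w}\Big)^{3/2}\Big\rangle\le-\alpha D^{3/2}.$$
Hence $\langle f\rangle\le\sqrt D\le1/(\alpha t)$. $\square$

### Proof of Lemma 2 (c)

Let $y=(x-hz)_+$. Since $z\ge0$, we have $y\le x$. At a node with $y>0$,
$$y'=-y+(1-x)\big(B(x-hz)-h\big)\le-y+(1-y)(By-h)_+ .$$
Where $y=0$ we have $y'=0$ almost everywhere. So $y$ is an $h$-subsolution.

To bound $z$, we may assume that the network is connected. Let $\Pi(t,s)$ be the propagator of the linear equation
$$f'=-f+(1-x)Bf .\tag{17}$$
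It has nonnegative entries, and
$$\Pi(t,s)x(s)=x(t),\qquad z(t)=\int_0^t\Pi(t,s)(1-x(s))\,ds .$$
It therefore suffices to prove
$$\big\langle\Pi(t,s)(1-x(s))\big\rangle\le C_0(\alpha)\qquad(0\le s\le t).\tag{18}$$

We use the following energy estimate. Let $\omega>0$ be a vector and $\lambda\ge0$ a number such that $\langle fBf\rangle\le(1+\lambda)\langle f^2/\omega\rangle$ for all $f$. On any time interval on which $1-x\le\omega$, a nonnegative solution of (17) satisfies
$$\frac12\frac d{dt}\langle f^2/\omega\rangle\le-\langle f^2/\omega\rangle+\langle fBf\rangle\le\lambda\langle f^2/\omega\rangle .\tag{19}$$

Write $\mathcal N(f)=\langle f^2/(1-g)\rangle^{1/2}$, so that $\langle f\rangle\le\mathcal N(f)$. If $g=0$ or $\alpha=1$, then $x\ge g$ at all times. By (3) we can take $\omega=1-g$ and $\lambda=0$. Since $\mathcal N(1-x(s))\le1$, relation (18) then holds with constant 1.

From now on $g>0$. The difficulty is that $x$ may lie below $g$, where (17) can be unstable. We show that the rate of instability is integrable at large times.

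*Step 1: the deficit below equilibrium.* Put $b=Bg=g/(1-g)$, and define the stochastic matrix $P_{uv}=B_{uv}g_v/b_u$. Let $m$ be the solution of (2) started from $\min\{\alpha,g\}$. Since $\alpha g$ is a subsolution of (2), comparison gives $\alpha g\le m\le\min\{x,g\}$.

The relative deficit $d=1-m/g$ lies in $[0,1-\alpha]$, and
$$1-x\le1-m=(1-g)(1+bd).\tag{20}$$
Substituting $m=g(1-d)$ into (2) gives
$$d'=Pd-d-b\,d\,(1-Pd)\le Qd,\qquad Q:=P-\mathrm{Id}-\alpha\operatorname{diag}(b).$$
Let $\sigma(t)=e^{tQ}1$. Then $0\le\sigma\le1$ and $\sigma'=-\alpha e^{tQ}b\le0$. Since $d(0)\le\mathbf 1_{g>\alpha}\le b/\alpha$, we obtain
$$d(t)\le-\alpha^{-2}\sigma'(t).\tag{21}$$

*Step 2: a bound on $\sigma'$ for every network.* The number $\sigma_v(t)$ is the survival probability of a walk that starts at $v$, jumps at rate 1 according to $P$, and is killed at rate $\alpha b$. Conditioning on the number of jumps gives
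$$\sigma_v(t)=\sum_{k\ge0}\frac{e^{-t}t^k}{k!}\,\mathbb E\,e^{-tW_k},\qquad W_k=\alpha\sum_{i=0}^k\Delta_i\,b_{X_i}.$$
Here $(X_i)$ is the $P$-chain started at $v$, and $(\Delta_i)$ are the spacings of $k$ independent uniform points in $[0,1]$. The law of $W_k$ does not depend on $t$. Differentiating, with $Z$ a Poisson variable of mean $t$,
$$|\sigma_v'(t)|\le\mathbb E|Z/t-1|+\sup_{c\ge0}ce^{-tc}\le2t^{-1/2}\qquad(t\ge1).\tag{22}$$

*Step 3: a test function.* Fix $\tau\ge16\alpha^{-6}$, and define
$$\psi=\frac1\tau\int_0^\tau\sigma(s)\,ds,\qquad\kappa=2\alpha^{-3}\tau^{-1/2}\le\frac12 .$$
Then $\sigma(\tau)\le\psi\le1$ and $Q\psi=(\sigma(\tau)-1)/\tau\ge-1/\tau$. Hence
$$\alpha b\psi\le P\psi-\psi+1/\tau\le2 .\tag{23}$$
For $t\ge2\tau$, relation (22) gives
$$-\sigma'(t)=e^{(t-\tau)Q}(-\sigma'(\tau))\le2\tau^{-1/2}\sigma(t-\tau)\le2\tau^{-1/2}\psi .$$
By (20), (21) and (23), it follows that for $t\ge2\tau$,
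$$1-x(t)\le\omega:=(1-g)(1+\kappa\alpha b\psi),\qquad1-g\le\omega\le(1+2\kappa)(1-g).\tag{24}$$
Take $\varphi=g(1-\kappa\psi)\ge g/2$. Using $(1-g)b=g$ and (23),
$$\omega\,B\varphi=g(1+\kappa\alpha b\psi)(1-\kappa P\psi)\le g\Big(1-\kappa\psi+\frac\kappa\tau\Big)\le\Big(1+\frac{2\kappa}\tau\Big)\varphi .$$
By (1), estimate (19) applies on $[2\tau,4\tau]$ with $\lambda=2\kappa/\tau$. In view of (24), for any nonnegative solution of (17), $\mathcal N(f)$ grows on any subinterval of $[2\tau,4\tau]$ by a factor of at most $e^{4\kappa}\sqrt{1+2\kappa}\le e^{5\kappa}$.

*Step 4: summing over time scales.* Take $\tau_j=16\alpha^{-6}2^j$ for $j\ge0$. The intervals $[2\tau_j,4\tau_j]$ cover $[t_0,\infty)$, where $t_0=32\alpha^{-6}$. The corresponding values $\kappa_j=2^{-1-j/2}$ sum to less than 2.

If $s\ge t_0$, then $\mathcal N(1-x(s))\le2$ by (24). So the left side of (18) is at most $2e^{10}\le C_0(\alpha)$.

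If $s\le t_0$, then $x(s)\ge\alpha e^{-t_0}$, and so $1-x(s)\le\alpha^{-1}e^{t_0}x(s)$. Applying $\Pi(t,s)$ gives
$$\Pi(t,s)(1-x(s))\le\alpha^{-1}e^{t_0}x(t)\le C_0(\alpha).$$
This proves (18) in both cases. $\square$
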